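\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{The Value of a Duplicated Sample for Distributed Gradient Descent in the Interpolation Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a model fits every label exactly, storing a sample twice does not change the solution. We ask how much it changes the time needed to find the solution over a network. The setting is Mitra's distributed gradient descent, in which each node holds one sample and neighboring nodes are coupled elastically. Without duplicates, the worst-case rate of convergence involves the product of the smallest nonzero Hessian eigenvalue $h$ and the spectral gap $\gamma$ of the graph Laplacian $L$.

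Suppose that $k<N/2$ of the $N$ nodes are spare, and that each may copy one sample. We show that on every vertex-transitive graph of bounded degree, the best rate that can be guaranteed for linearly independent inputs is of order $h(\gamma+k/\tr L^+)$. Thus each duplicate adds a fixed amount to the spectral gap, wherever the spare nodes are located. On a ring of any length, $k$ duplicates improve the worst-case rate by a factor of order $k$. On a three-dimensional grid, any fixed fraction of spare nodes gives the same order of rate as an expander. The duplicates are chosen by a deterministic polynomial-time rule that applies to every connected graph. Choosing them at random costs at most a logarithmic factor.
\end{abstract}

\begin{IEEEkeywords}
Interpolating limit; Distributed Gradient Descent; Data replication; Effective resistance.
\end{IEEEkeywords}

\section{Introduction}

Overparametrized models can drive the loss on every training sample to zero, and gradient methods then become both fast and easy to analyze \cite{ma}. Mitra \cite{mitra} used this to study an extreme form of data parallelism. Each node of a graph has one sample and its own parameter vector, and a quadratic penalty ties neighbors together. Since the local losses share a minimizer, a finite penalty gives exact consensus and linear convergence. The design of a good graph at a given communication cost was left open.

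{\it Role of duplication:} Often the graph cannot be changed. Interpolation offers another freedom. Repeating a sample would ordinarily reweight the loss and move its minimum, but here it affects only the dynamics. It is not obvious that a few repeats can matter, since they hardly alter the average loss and each node still sees one direction in parameter space. However, two distant nodes with the same sample agree on one linear functional of the parameters without communicating. We determine what such agreements are worth.

{\it Algorithm studied in this paper:} Let $G$ be a connected graph with $N=n+k$ nodes, $n\ge2$. There are $n$ samples $(x_i,y_i)$ with $|x_i|=1$ and $y_i=x_i\cdot w^*$. Sample $i$ is stored at its {\it home} node $i$. The other $k$ nodes are {\it spare}. An assignment $\pi$ gives each node $v$ one sample $\pi(v)$, with $\pi(i)=i$ at the homes. The nodes run gradient descent, with unit step, on
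\begin{equation}\label{loss}
\frac\eta2\sum_v(x_{\pi(v)}\cdot w_v-y_{\pi(v)})^2+\frac\mu2\sum_{\langle v,v'\rangle}|w_v-w_{v'}|^2 .
\end{equation}
Here $\eta,\mu>0$ and the second sum is over edges. For $k=0$ this is the algorithm of \cite{mitra}.

Let $\sigma$ be the smallest eigenvalue of the Hessian of Eq.~(\ref{loss}), with each $w_v$ restricted to the span of the inputs. Let $L\succeq0$ be the graph Laplacian. If $\eta+\mu\lambda_{max}(L)\le1$, the error contracts by the factor $1-\sigma$ per iteration, so we call $\sigma$ the rate. Write $h$ for the smallest nonzero eigenvalue of $H=\frac1n\sum_ix_ix_i^T$, and put
\[
\gamma=\lambda_2(L),\qquad g_v=(L^+)_{vv},\qquad g=\max_vg_v ,
\]
where $L^+$ is the pseudoinverse. On a vertex-transitive graph $g=\tr L^+/N$, which is half the mean effective resistance between two nodes. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

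{\it Result 1 (any graph, any inputs):} If $1\le k\le1/h$, a deterministic polynomial-time rule chooses the duplicates so that
\begin{equation}\label{R1}
\frac1\sigma\le\frac{28N}{kh}\Bigl(\frac1\eta+\frac g\mu\Bigr)+\frac1{\mu\gamma}.
\end{equation}
If they are chosen independently and uniformly instead, Eq.~(\ref{R1}) holds with probability at least $1-p$, with $160\log(8k/p)$ in place of $28$.

In this bound $1/\gamma$ is no longer multiplied by $1/h$. To say in what sense it is optimal, consider linearly independent inputs, the generic case in the overfitting regime. Then $h\le1/n$, so every $k\le n$ is allowed. Define
\[
\rho=\inf_{x_1,\dots,x_n}\ \max_\pi\ \sigma/h ,
\]
the infimum being over linearly independent unit vectors. Define $\rho^*\ge\rho$ in the same way, but with $\pi$ ranging over all maps of the nodes onto the samples. Thus $\rho^*$ also allows the originals to be moved.

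{\it Result 2 (the value of a duplicate):} If $G$ is vertex-transitive and $0\le k<n$, then for every set of $k$ spare nodes
\begin{equation}\label{R2}
\rho\asymp\Lambda:=\min\{\eta,\mu\gamma\}+\frac kN\min\Bigl\{\eta,\frac\mu g\Bigr\}.
\end{equation}
Moreover $\rho^*\lesssim\Lambda+\mu\gamma\log N$.

For bounded degree and fixed $\eta,\mu$ this reads $\rho\asymp\gamma+k/\tr L^+$. Table~\ref{tab} gives examples.

\begin{table}[t]
\caption{Tori of fixed dimension $\nu$, with $\eta=1/2$, $\mu=1/(8\nu)$. Entries hold up to factors depending only on $\nu$.}\label{tab}
\centering
\begin{tabular}{c|c|c|c}
 & $\gamma$ & $g$ & $\rho$\\ \hline
$\nu=1$ & $N^{-2}$ & $N$ & $(1+k)/N^2$\\
$\nu=2$ & $N^{-1}$ & $\log N$ & $(1+k/\log N)/N$\\
$\nu\ge3$ & $N^{-2/\nu}$ & $1$ & $N^{-2/\nu}+k/N$
\end{tabular}
\end{table}

{\it Result 3 (graphs without symmetry):} Order the $g_v$ as $g_{(1)}\ge\dots\ge g_{(N)}$ and put $r_j=1/\eta+g_{(j+1)}/\mu+1/(n\mu\gamma)$. On every connected graph, for $1\le k<n$,
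\begin{equation}\label{R3}
\frac{k}{56N\,r_{\lfloor k/2\rfloor}}\le\rho\le\rho^*\le\frac2{r_{2k}} .
\end{equation}
For fixed $\eta,\mu$, a growing sequence of graphs therefore attains a rate of order $h$ with every fixed fraction of spare nodes if and only if $N\gamma$ is bounded below and $g_{(\lceil\epsilon N\rceil)}$ is bounded for each $\epsilon\in(0,1)$. Expansion is not required.

\section{Relation to previous work}

The analysis in \cite{mitra} shows that $\sigma>0$ and bounds it from above. Later work gives explicit guarantees for a fixed allocation of the data. In \cite{koloskova} the exponent of linear convergence is the spectral gap divided by the condition number. The recent refinement \cite{takezawa} replaces the gap by a spectral average similar to $g$ in the term due to gradient noise, but leaves this exponent unchanged. For overparametrized least squares with local updates, the bound of \cite{wu} also has a network term in which the inverse gap multiplies the conditioning. Result 2 shows that for Eq.~(\ref{loss}) such a product is unavoidable at $k=0$, and gives the rate at which duplicates remove it.

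{\it Other routes past the spectral gap:} Weaker dependence on the graph is known when all nodes sample from the same distribution \cite{vogels}. Hitting times govern algorithms that pass a single model along a random walk \cite{even}. We keep the synchronous iteration and assume no similarity between samples.

{\it Other uses of redundancy:} The closest study is that of Neglia {\it et al.} \cite{neglia}, who include a replication factor in estimates of gradient variability for a sublinear convergence bound. Extra samples have also been used for variance reduction \cite{lee} and against stragglers \cite{bitar}, and overlap is a classical device in domain decomposition \cite{toselli}. We know of no earlier determination of the linear rate as a function of the number of duplicates.

{\it Origin of the methods:} The selection rule builds on the lower barrier of Batson, Spielman and Srivastava \cite{bss}, which Kolla {\it et al.} \cite{kolla} used to add edges to a graph. Here the weights are fixed and each node must take one vector from its own candidate set. We use a second potential to deal with this. The converse uses a matrix form of the subadditivity of capacity, proved by a Feynman--Kac formula. Products of projections along walks also appear in the analysis of distributed linear solvers \cite{mou}.

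\subsection{The rate without help from duplicates}

{\it Notation:} All nodes start from the same vector. Components orthogonal to the span $\mathcal X$ of the inputs never change, so the limit is the interpolant nearest to the starting point, whatever $\pi$ is. From now on $w_v\in\mathcal X$ is the error at node $v$, $W=(w_v)$, and $\bar w=\frac1N\sum_vw_v$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a vector- or matrix-valued function on the nodes, $\En(f)=\sum_{\langle v,v'\rangle}|f_v-f_{v'}|^2$. The iteration is $W\mapsto(I-A_\pi)W$, where
\[
W^TA_\pi W=\mu\En(W)+\eta\sum_v(x_{\pi(v)}\cdot w_v)^2 ,
\]
and $\sigma=\lambda_{min}(A_\pi)$. The spectral decomposition of $L$ gives
\begin{equation}\label{poinc}
\sum_v|w_v-\bar w|^2\le\frac{\En(W)}\gamma,\quad |w_v-\bar w|^2\le g_v\En(W),
\end{equation}
as well as $1/\gamma\le\tr L^+\le Ng$.

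{\it Baseline estimate:} For every $\pi$,
\begin{equation}\label{base}
\sigma\ge s:=\frac{nh}N\Bigl(\frac1\eta+\frac1{\mu\gamma}\Bigr)^{-1}.
\end{equation}
Estimates of this kind are standard (compare \cite{extra}), and we include a short proof. Put $a=\mu\gamma>s$ and $T_v=(a-s)I+\eta x_{\pi(v)}x_{\pi(v)}^T$. Since every sample is stored somewhere,
\[
\frac1N\sum_vT_v^{-1}\preceq\frac1{a-s}\Bigl(1-\frac\eta{a+\eta}\frac{nh}N\Bigr)I=\frac Ia .
\]
Cauchy--Schwarz applied to $\sum_v\bar w\cdot w_v$ gives $aN|\bar w|^2\le\sum_vw_v^TT_vw_v$. By Eq.~(\ref{poinc}),
\[
W^T(A_\pi-sI)W\ge\sum_vw_v^TT_vw_v-aN|\bar w|^2\ge0 .
\]

\section{Distributed GD with Duplicated Samples in the Interpolating Limit}

\subsection{Choosing the duplicates}

{\it Problem setup:} Put $r=1/\eta+g/\mu$ and $z_{vi}=e_v\otimes x_i$. The graph and the homes contribute
\[
A_0=\mu L\otimes I+\eta\sum_{i=1}^nz_{ii}z_{ii}^T .
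\]
This is positive definite, because a null vector would be constant over the nodes and orthogonal to every input. Copying sample $i$ to node $v$ adds $\eta z_{vi}z_{vi}^T$. Define $U$ by $U^TW=\bar w$.

{\it Proof outline:} We will choose the copies so that
\begin{equation}\label{goal}
A_\pi\succeq\tau UU^T,\qquad\tau\ge\frac{kh}{28r}.
\end{equation}
This suffices for Eq.~(\ref{R1}), since
\[
|W|^2=N|\bar w|^2+\sum_v|w_v-\bar w|^2\le\Bigl(\frac N\tau+\frac1{\mu\gamma}\Bigr)W^TA_\pi W .
\]
The spare nodes are treated one at a time. Each either raises $\tau$ by a fixed amount or lowers an auxiliary potential, and the second event can occur at most half of the time.

{\it Three estimates:} For every $A\succeq A_0$, spare node $v$ and sample $i$,
\begin{align}
\tr U^TA^{-1}U&\le r/h,\label{F1}\\
1/\eta+z_{vi}^TA^{-1}z_{vi}&\le4r,\label{F2}\\
\frac1n\sum_{j=1}^nz_{vj}z_{vj}^T&\succeq h\bigl(\tfrac12UU^T-rA\bigr).\label{F3}
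\end{align}
Indeed, Eq.~(\ref{poinc}) and Cauchy--Schwarz give
\[
(x_i\cdot\bar w)^2\le\bigl(|x_i\cdot w_i|+\sqrt{g\En(W)}\bigr)^2\le r\,W^TAW .
\]
Thus $x_i^TU^TA^{-1}Ux_i\le r$, and averaging over $i$ gives Eq.~(\ref{F1}). In the same way $|w_v-w_i|^2\le4g\En(W)$ gives $(x_i\cdot w_v)^2\le(1/\eta+4g/\mu)W^TAW$, and hence Eq.~(\ref{F2}). Finally, Eq.~(\ref{F3}) follows from
\[
w_v^THw_v\ge h|w_v|^2\ge h\bigl(\tfrac12|\bar w|^2-g\En(W)\bigr).
\]

{\it Algorithm:} Start from $A=A_0$ and $\tau=0$. For the current state write
\[
B=A-\tau UU^T,\qquad S=U^TB^{-1}U,\qquad\Phi=\tr S .
\]
Let $\delta=h/(14r)$. Visit the spare nodes in any order, and at node $v$ do the following.
\begin{enumerate}
\item If some $i$ has $1/\eta+z_{vi}^TB^{-1}z_{vi}>5r$, copy that sample and leave $\tau$ unchanged.
\item Otherwise increase $\tau$ by $\delta$, and copy the sample that minimizes the resulting $\Phi$.
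\end{enumerate}
In either case add $\eta z_{vi}z_{vi}^T$ to $A$.

{\it The barrier is never crossed:} We claim that after $j$ steps
\begin{equation}\label{inv}
B\succ0,\qquad\Phi\le(1+h/5)^j\,r/h .
\end{equation}
This holds for $j=0$ by Eq.~(\ref{F1}). A step of type 1 increases $B$, so it preserves the claim.

Consider a step of type 2. Since $kh\le1$, Eq.~(\ref{inv}) gives $\delta\Phi\le e^{1/5}/14<1/6$, and $\tau'=\tau+\delta$ satisfies $r\tau'\le1/14$. As $UU^T\preceq\Phi B$,
\[
B':=B-\delta UU^T\succeq\tfrac56B\succ0 .
\]
Put $S'=U^TB'^{-1}U$. Then $S\preceq S'\preceq\frac65S$ and $S'-S=\delta SS'$, so
\begin{equation}\label{up}
\tr S'\le\Phi+\delta\tr S'^2 .
\end{equation}
By the Sherman--Morrison formula, copying sample $i$ lowers this trace by
\[
\frac{|U^TB'^{-1}z_{vi}|^2}{1/\eta+z_{vi}^TB'^{-1}z_{vi}} .
\]
The test for type 1 failed, so every denominator is at most $6r$. By Eq.~(\ref{F3}) with $A=B'+\tau'UU^T$, the numerators have average at least
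\[
h\bigl[(\tfrac12-r\tau')\tr S'^2-r\tr S'\bigr]\ge h\bigl[\tfrac37\tr S'^2-\tfrac65r\Phi\bigr].
\]
Some sample therefore lowers the trace by at least $\delta\tr S'^2-h\Phi/5$. With Eq.~(\ref{up}), the new potential is at most $(1+h/5)\Phi$, proving the claim.

{\it At least half of the steps raise the barrier:} The quantity $\Delta=\log\det A-\log\det B$ starts at zero and is always nonnegative. Adding $\eta zz^T$ to both matrices changes it by
\[
\log\frac{1/\eta+z^TA^{-1}z}{1/\eta+z^TB^{-1}z}\le0 .
\]
In a step of type 1 the change is at most $-\log(5/4)$, by Eq.~(\ref{F2}). In a step of type 2, raising $\tau$ increases $\Delta$ by
\[
-\log\det(I-\delta S)\le-\log(1-\delta\Phi)\le\log(6/5),
\]
and the copy that follows does not increase it. Hence at least $k/2$ steps are of type 2. The final $\tau$ is at least $k\delta/2$, which proves Eq.~(\ref{goal}).

{\it Random duplicates:} We use the matrix Bernstein inequality in the following form \cite[Thm.~7.7.1]{tropp}. If $X_v$ are independent, symmetric and centered, with $\|X_v\|\le\alpha$, $\sum\E X_v^2\preceq V$ and $\|V\|=\alpha$, then for $t\ge\sqrt\alpha+\alpha/3$
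\[
\Pr\Bigl[\lambda_{max}\Bigl(\sum X_v\Bigr)\ge t\Bigr]\le\frac{4\tr V}\alpha\exp\Bigl(\frac{-t^2/2}{\alpha+\alpha t/3}\Bigr).
\]
Take $\alpha=1/(10\log(8k/p))$ and $\beta=\alpha/(4r)\le\eta$. Let $z_v$ be the random vector $z_{vi}$ chosen at spare node $v$, and put
\[
\bar A=A_0+\beta\sum_v\E z_vz_v^T,\qquad q_v=\sqrt\beta\,\bar A^{-1/2}z_v .
\]
Then $\sum\E q_vq_v^T\preceq I$, and $|q_v|^2\le\alpha$ by Eq.~(\ref{F2}). For $X_v=\E q_vq_v^T-q_vq_v^T$, the variance is dominated by $\alpha\sum\E q_vq_v^T$, which has norm at most $\alpha$ and trace at most $k\alpha^2$. Raising its top eigenvalue to $\alpha$ gives a $V$ with $\tr V\le2k\alpha$.

Now take $t=1/2$. Outside an event of probability $8ke^{-3/(28\alpha)}\le p$ we have $A_\pi\succeq\bar A/2$. Since $\beta khr\le1$, Eq.~(\ref{F3}) with $A=A_0$ gives $\bar A\succeq\frac12\beta khUU^T$. So $A_\pi\succeq\tau UU^T$ with $\tau=\alpha kh/(16r)$. This completes the proof of Result 1.

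\subsection{Graphs without symmetry}

{\it Avoiding poorly connected nodes:} The preceding proof uses $g_v\le g$ only at the homes and at the spare nodes that are visited. Any other nodes may hold arbitrary samples, since these only increase $A_\pi$.

Call the $j=\lfloor k/2\rfloor$ nodes with largest $g_v$ bad. Copy the sample of each bad home to a good spare node, and treat that node as its home. There remain $k-j\ge k/2$ good spare nodes. Running the rule on them gives, since $h\le1/n$,
\[
\frac h\sigma\le\frac{56N}k\Bigl(\frac1\eta+\frac{g_{(j+1)}}\mu\Bigr)+\frac1{n\mu\gamma}\le\frac{56N}k\,r_j .
\]

{\it Orthonormal inputs:} Here $h=1/n$. Under any $\pi$, at most $2k$ nodes hold a sample that is stored more than once. So some node $v$ with $g_v\ge g_{(2k+1)}$ holds the only copy of its sample. Along that input, $A_\pi$ acts as $M=\mu L+\eta e_ve_v^T$. Interlacing gives $\sigma\le\mu\gamma$. Direct multiplication shows that
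\[
M^{-1}\mathbf 1=N(1/\eta+g_v/\mu)\mathbf 1-(N/\mu)L^+e_v ,
\]
so $1/\sigma\ge\mathbf 1^TM^{-1}\mathbf 1/N=N(1/\eta+g_v/\mu)$. These two bounds give $h/\sigma\ge r_{2k}/2$, which proves Result 3.

\subsection{No choice of duplicates does better}

{\it Problem setup:} Let $G$ be vertex-transitive and $k<n$, so that $N<2n$. Eq.~(\ref{base}) gives $\rho\ge\frac14\min\{\eta,\mu\gamma\}$. For $k\ge1$, Eq.~(\ref{R1}) together with $1/\gamma\le Ng$ and $h\le1/k$ gives $\rho\ge k/(29Nr)$. Hence $\rho\ge\Lambda/62$, and it remains to prove the upper bounds.

All $g_v$ are equal, so Result 3 gives
\begin{equation}\label{U0}
\rho^*\le2\min\{\eta,\mu/g\}.
\end{equation}
Let $K$ be a large absolute constant. If $k>n/K$, Eq.~(\ref{U0}) already gives $\rho^*\lesssim\Lambda$. We therefore assume $k\le n/K$.

{\it Proof outline:} The difficult inputs have a shared low-dimensional part and a private part. A constant error in the private coordinates can then be hidden by a slowly varying error in the shared coordinates. A duplicate obstructs this at two nodes. We show that if the shared part has enough dimensions, the slow error can be made to avoid all the obstructions at little cost in energy.

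{\it A family of inputs:} Given unit vectors $u_1,\dots,u_n\in\R^m$, let
\[
x_i=(u_i,e_i)/\sqrt2\in\R^{m+n}.
\]
Their Gram matrix dominates $I/2$, so they are linearly independent and $h\ge1/(2n)$. For vectors $a_i\in\R^\ell$ put
\[
D(a)=\min_{Q\in\R^{m\times\ell}}\sum_i|a_i-Q^Tu_i|^2 .
\]
Note that $\sqrt D$ is the distance to a subspace. For any $\pi$ and any matrices $\phi_v\in\R^{m\times\ell}$,
\begin{equation}\label{test}
\frac\sigma hD(a)\le2\mu\En(\phi)+\eta\sum_v|\phi_v^Tu_{\pi(v)}-a_{\pi(v)}|^2 .
\end{equation}
Both sides are sums over the $\ell$ columns, so it is enough to treat $\ell=1$. Replacing $(\phi_v,a_i)$ by $(\phi_v-Q,a_i-Q^Tu_i)$ changes neither side. We may thus assume $\sum_ia_iu_i=0$ and $D(a)=|a|^2$. Then $(0,a)=\sqrt2\sum_ia_ix_i$ lies in $\mathcal X$. Let $w_v$ be the projection of $(-\phi_v,a)$ onto $\mathcal X$. Its inner product with $(0,a)$ is $|a|^2$, so $|w_v|\ge|a|$. Also $\En(W)\le\En(\phi)$ and $x_i\cdot w_v=(a_i-u_i\cdot\phi_v)/\sqrt2$. Now $\sigma N|a|^2\le W^TA_\pi W$ and $1/h\le2N$ give Eq.~(\ref{test}).

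{\it A slowly varying function:} The projector onto the $\gamma$-eigenspace of $L$ has constant diagonal, by transitivity. Evaluating an orthonormal basis of that space at $v$ and rescaling gives vectors $f_v$ with
\[
|f_v|=1,\qquad\sum_vf_v=0,\qquad\En(f)=\gamma N .
\]
Given $\pi$, let $v_i$ be a node holding sample $i$. When bounding $\rho$ we take $v_i=i$. Only $k$ nodes are not of the form $v_i$, so $|\sum_if_{v_i}|\le k$.

{\it One shared direction:} Take $m=1$, $u_i=1$, $\phi_v=f_v^T$ and $a_i=f_{v_i}$. Then $D(a)\ge n-k^2/n\ge n/2$. The last sum in Eq.~(\ref{test}) has at most $k$ nonzero terms, each at most 4. Therefore
\begin{equation}\label{U1}
\rho^*\lesssim\mu\gamma+\eta k/N .
\end{equation}

{\it The cost of avoiding obstructions:} Let $P$ be a set of at most $2k$ nodes, with a unit vector $b_v\in\R^m$ for each $v\in P$. We construct $m\times m$ matrices $\Psi_v$ with $\|\Psi_v\|\le1$ at all nodes, $\Psi_v^Tb_v=0$ on $P$, and
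\begin{equation}\label{cap}
\En(\Psi)+\gamma\sum_v|I-\Psi_v|^2\le8k/g .
\end{equation}
The point is that the right side does not depend on $m$.

Put $\Pi_v=I-b_vb_v^T$ on $P$ and $\Pi_v=I$ elsewhere. Let $d_G$ be the degree. Consider a walk $\omega_0,\dots,\omega_J$ which at each step stops with probability $\gamma/(d_G+\gamma)$ and otherwise moves to a random neighbor. Define
\[
\Psi_v=\E[\Pi_{\omega_0}\Pi_{\omega_1}\cdots\Pi_{\omega_J}\mid\omega_0=v].
\]
Then $\|\Psi_v\|\le1$ and $\Pi_v\Psi_v=\Psi_v$, which gives the first two properties. Conditioning on the first step,
\[
(d_G+\gamma)\Psi_v=\Pi_v\Bigl(\gamma I+\sum_{v'\sim v}\Psi_{v'}\Bigr).
\]
Taking the inner product with $\Psi_v$ and summing gives $\En(\Psi)+\gamma\sum_v|\Psi_v|^2=\gamma\sum_v\tr\Psi_v$. The left side of Eq.~(\ref{cap}) therefore equals $\gamma\sum_v\tr(I-\Psi_v)$.

If the walk meets $j$ distinct nodes of $P$, the product of projections fixes a subspace of codimension at most $j$. The identity minus this product has rank at most $j$ and norm at most 2, hence trace at most $2j$. Let $\Gamma=(L+\gamma I)^{-1}$. The walk from $v$ visits $v'$ with probability $\Gamma_{vv'}/\Gamma_{v'v'}$, because both functions of $v$ equal 1 at $v'$ and are annihilated by $L+\gamma I$ elsewhere. Since $\gamma\sum_v\Gamma_{vv'}=1$ and $\Gamma\succeq L^+/2$,
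\[
\gamma\sum_v\tr(I-\Psi_v)\le\sum_{v'\in P}\frac2{\Gamma_{v'v'}}\le\frac{8k}g .
\]

{\it Many shared directions:} Put $\theta=k/(Ng\gamma)$. Take $m=\lceil K(1+\theta)\rceil$ when bounding $\rho$, and $m=\lceil K(1+\theta+\log N)\rceil$ when bounding $\rho^*$. We will find inputs for which every allowed $\pi$ has
\begin{equation}\label{U2}
\sigma/h\lesssim\mu m\gamma .
\end{equation}
If $m>n/K$, orthonormal inputs suffice, because $1/g\le N\gamma\le2Km\gamma$. So assume $K\le m\le n/K$.

Draw the $u_i$ independently and uniformly from the cube $\mathcal C=\{\pm m^{-1/2}\}^m$. Let $Z$ be the $n\times n$ matrix with $Z_{ij}=(u_i\cdot u_j)^2-1/m$. We show that for large $K$ each of the following has probability at least $3/4$.
\begin{itemize}
\item[(a)] $\sum_iu_iu_i^T\succeq\frac n{2m}I$.
\item[(b)] $\|Z\|\le n/(16m)$.
\item[(c)] $\sum_i|(I-\Psi_{v_i})^Tu_i|^2\le n/8$, simultaneously for all $P$ with $|P|\le2k$, all choices of $b_v\in\mathcal C$, and all allowed injections $i\mapsto v_i$.
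\end{itemize}

For (a), an $n\times m$ matrix of independent signs has least singular value at least $\sqrt n-C\sqrt m-t$ with probability at least $1-2e^{-ct^2}$, where $C,c>0$ are absolute \cite[Thm.~5.39]{vershynin}. Take $t=\sqrt n/10$ and use $m\le n/K$ and $n\ge K^2$.

For (b), write $Z_{ij}=\zeta_i\cdot\zeta_j$, where $\zeta_i$ lists the $\binom m2$ products of two distinct coordinates of $u_i$, multiplied by $\sqrt2$. Then $\E\zeta_i\zeta_i^T=2m^{-2}I$. Let $Z_0$ be the off-diagonal part of $Z$ and expand $\E\tr Z_0^4$. A term with four distinct indices equals $\binom m2(2m^{-2})^4\le8m^{-6}$. There are at most $2n^3$ other terms. By H\"older's inequality each is at most $\E Z_{12}^4\le\E(u_1\cdot u_2)^8+m^{-4}\le106m^{-4}$. So
\[
\E\|Z_0\|^4\le(n/m)^4(8/m^2+212/n).
\]
Markov's inequality and $\|Z-Z_0\|\le1\le n/(Km)$ give (b).

For (c), first fix $P$, the $b_v$ and the injection. The matrices $M_i=(I-\Psi_{v_i})(I-\Psi_{v_i})^T$ are then deterministic. They satisfy $0\preceq M_i\preceq4I$, and Eq.~(\ref{cap}) gives $\sum_i\tr M_i\le8N\theta\le16mn/K$. With $\xi$ a standard Gaussian vector, the inequality $\cosh t\le e^{t^2/2}$ gives
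\begin{align*}
\E e^{m u_i^TM_iu_i/16}&=\E e^{\sqrt{m/8}\,\xi^TM_i^{1/2}u_i}\le\E e^{\xi^TM_i\xi/16}\\
&=\det(I-M_i/8)^{-1/2}\le e^{\tr M_i/8}.
\end{align*}
So the inequality in (c) fails with probability at most $\exp(-mn/128+2mn/K)$. There are at most $2^N2^{2km}\le e^{4mn/K}$ choices of $P$ and the $b_v$. There is one injection in the case of $\rho$, and at most $N^n\le e^{mn/K}$ in the case of $\rho^*$. A union bound proves (c).

{\it The slow mode survives:} Fix $u_i$ satisfying (a)--(c), and let $\pi$ be any allowed assignment. Let $P$ be the set of nodes whose sample is stored more than once, and let $b_v=u_{\pi(v)}$. Put
\[
\phi_v=\Psi_v\otimes f_v^T,\qquad a_i=(\Psi_{v_i}^Tu_i)\otimes f_{v_i}.
\]
Then $\phi_v^Tu_{\pi(v)}=a_{\pi(v)}$ at every node. On $P$ both sides vanish, and off $P$ we have $v=v_{\pi(v)}$. So the last sum in Eq.~(\ref{test}) is zero. Since the $f_v$ are unit vectors,
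\[
|\phi_v-\phi_{v'}|^2=|\Psi_v-\Psi_{v'}|^2+\tr(\Psi_v^T\Psi_{v'})|f_v-f_{v'}|^2 ,
\]
and hence $\En(\phi)\le8k/g+m\gamma N\le2m\gamma N$.

To bound $D(a)$, compare with $a_i^0=u_i\otimes f_{v_i}$. The least squares formula, with (a) and (b), gives
\begin{align*}
D(a^0)&\ge n-\frac{2m}n\sum_{i,j}(u_i\cdot u_j)^2\,f_{v_i}\cdot f_{v_j}\\
&\ge n-\frac{2m}n\Bigl(\frac{k^2}m+n\|Z\|\Bigr)\ge\frac n2 .
\end{align*}
By (c), $\sum_i|a_i-a_i^0|^2\le n/8$. Thus $\sqrt{D(a)}\ge\sqrt{n/2}-\sqrt{n/8}=\sqrt{n/8}$. Now Eq.~(\ref{test}) gives $\sigma/h\le64\mu m\gamma$, which is Eq.~(\ref{U2}).

{\it Convergence rate estimate:} Combining Eqs.~(\ref{U0}), (\ref{U1}) and (\ref{U2}),
\[
\rho\lesssim\min\Bigl\{\eta,\ \mu\gamma+\frac{\eta k}N,\ \mu\gamma+\frac{\mu k}{Ng}\Bigr\}\le\Lambda .
\]
For $\rho^*$ the third entry has the extra term $\mu\gamma\log N$. This completes the proof of Result 2.

{\it Remark:} On the ring, uniformly random duplicates really do lose a factor $\log k$. Let $k\to\infty$ with $k<n$, and put $m=\lceil4k/\log k\rceil$. Color the homes cyclically with $m$ colors, and let $u_i$ be the basis vector of the color of $i$. Each color is missed by all the spare nodes with probability at least $e^{-2k/m}\ge k^{-1/2}$. These events are pairwise negatively correlated, so by Chebyshev's inequality some color $c$ is missed with probability tending to one.

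Take $\phi_v=e_cf_v^T$ and $a_i=\phi_i^Tu_i$, where $f$ places the ring on the unit circle. The last sum in Eq.~(\ref{test}) vanishes. An arc of length $N/8$ contains at most half of the homes of color $c$, so $D(a)\gtrsim n/m$. Hence $\sigma/h\lesssim\mu k/(N^2\log k)$.

\section{Conclusion and Discussion}

In the interpolating limit, duplicating samples leaves the solution unchanged and can take the place of better connectivity.

\begin{itemize}
\item On vertex-transitive graphs we have determined the worst-case rate up to absolute constants, for all $\eta,\mu$ and all $k<n$. It grows linearly with $k$, at a slope set by the effective resistance, and its order does not depend on where the spare nodes are.
\item With a fixed fraction of spare nodes, graph design becomes a matter of bounded resistance and the weak condition $\gamma\gtrsim1/N$. The worst-case gain over $k=0$ is of order $N$ on a ring, $N/\log N$ on a two-dimensional torus and $N^{2/3}$ on a three-dimensional one.
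\item The deterministic rule needs access to all the inputs once, before training. Random copying needs no such access and loses a factor $O(\log k)$, a loss that occurs on the ring.
\end{itemize}

The guarantees extend to twice differentiable losses $l_i(x_i\cdot w)$ with a common minimizer and $0<\kappa\le l_i''\le1$. The Hessian of the penalized loss then lies between $\kappa A_\pi$ and $A_\pi$ everywhere, so the same duplicates give the contraction factor $1-\kappa\sigma$ under the same condition on $\eta,\mu$.

Two questions are not settled here. Rearranging the originals gains at most a constant factor in the worst case once $k\ge\gamma\tr L^+\log N$, but we do not know whether the term $\mu\gamma\log N$ is needed for smaller $k$. For graphs without symmetry, Result 3 identifies when a fixed fraction of duplicates suffices, but it does not give the exact order for $k=o(N)$.

\end{document}
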